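\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sk}{\sqrt{\kappa}}
\newcommand{\bb}{\mathbf{b}} \newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}} \newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}} \newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}} \newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}} \newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}} \newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}} \newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}} \newcommand{\bW}{\mathbf{W}}
\newcommand{\bzero}{\mathbf{0}}

\title{Superlinear Decentralized Quasi-Newton Methods}
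\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present the decentralized multisecant (D-MS) method for minimizing a strongly convex function over a network of $n$ nodes, each of which holds $p$ variables. In every round a node evaluates one local gradient and sends $O(p)$ scalars to each neighbor, and its memory depends only on $p$ and its degree. These are the resources of decentralized BFGS, which is known to converge linearly. In exact arithmetic, D-MS converges from any initial point at the accelerated linear rate and, eventually, superlinearly in the number of communication rounds. If the Hessian is Lipschitz, then after an explicit transient the number of correct digits doubles every $O(np)$ rounds on every connected graph. The guarantees extend to asynchronous networks. We also prove a lower bound for all deterministic methods. For fixed $p$ and large networks with diameter proportional to $n$, it matches D-MS up to a constant factor in both the linear and the superlinear phase.
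\end{abstract}

\section{Introduction}

In many problems of estimation, control, and learning, the agents of a network each own a block of variables, and the cost couples a block only to the blocks of neighboring agents. An agent can then evaluate its part of the gradient after one exchange with its neighbors. Gradient methods are easy to distribute in this setting, but they slow down as the condition number $\kappa$ grows. Centralized quasi-Newton methods overcome this difficulty and converge superlinearly from gradients alone. Doing the same in a network is harder, because the inverse of a sparse Hessian is dense.

Eisen, Mokhtari, and Ribeiro \cite{emr} proposed decentralized BFGS (D-BFGS) for this class of problems. Their main results, Theorems 2 and 4 of \cite{emr}, give linear convergence for strongly convex costs with synchronous and with asynchronous nodes. The contraction factor is worse than that of gradient descent and deteriorates with the number of nodes $n$. Later quasi-Newton methods for consensus problems \cite{pdqn,vrqn} also have linear guarantees, as does a recent message passing method for locally coupled costs \cite{dms}. The best general bound of this type is that of Nesterov's method \cite{nesterov}, which reaches accuracy $\eps$ in $O(\sk\ln(1/\eps))$ rounds.

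Known superlinear rates require additional resources. The method of \cite{dave} has a master node. The Newton method of \cite{lzsl} is superlinear in iterations if these contain more and more consensus rounds, and its bound on rounds remains proportional to $\ln(1/\eps)$. Closest to our work is the method of Zhang, You, and Ba\c{s}ar \cite{dan} for consensus problems in dimension $p$. It converges quadratically, but each iteration floods all $n$ local Hessians to every node in $n-1$ rounds of $O(p^2)$ scalars. Its variant with short messages still uses Hessians and flooding, and has no explicit rate. One can keep memory local by solving Newton systems with decentralized conjugate gradients \cite{dcg}. Each of up to $np$ inner iterations then waits for a network-wide sum, so a Newton step costs $O(npD)$ rounds on a graph of diameter $D$, which is $O(n^2p)$ on a ring. The $s$-step and deeply pipelined variants \cite{sstep,pipe} hide this latency by storing a number of vectors proportional to it.

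The goal of this paper is to obtain superlinear convergence, counted in rounds, within the gradient, message, and memory budgets of D-BFGS. We develop a decentralized multisecant (D-MS) method that retains the rate of Nesterov's method at all times and is superlinear under the smoothness and strong convexity assumption of \cite{emr} alone. For Lipschitz Hessians it needs
\begin{equation}\label{eq_intro}
O\big(\sk\ln(2\kappa Q)+np\ln\ln(\kappa/\eps)\big)
\end{equation}
rounds, where $Q\ge1$ measures the initial error relative to the region of quadratic convergence. We further show that $\Omega(D\ln\ln(1/\eps))$ rounds are necessary on every graph. For fixed $p$ and large graphs with $D$ proportional to $n$, such as rings, we determine the optimal number of rounds up to a constant factor. The network lower bounds of \cite{scaman} use problems of unbounded dimension and concern linear rates, and the $\ln\ln(1/\eps)$ lower bound of \cite{ass} is centralized. Ours holds for a fixed network with scalar variables.

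Several of our tools are classical. These are difference approximations of sparse Jacobians \cite{cpr}, Newton damping based on gradient norms \cite{pt}, the solution of linear systems from moments \cite{gautschi,wiedemann}, systolic arrays for structured systems \cite{kunghu}, and synchronizers \cite{awerbuch}. Global doubly exponential rates are also known for a centralized BFGS method \cite{kmt}. To our knowledge, the new elements are an exact linear solver that takes $O(np)$ rounds with local memory on any graph, the resulting rates, and the lower bound.

We first specify the problem and the resources available to a node (Section \ref{sec_problem}). We then define D-MS and its linear solver (Section \ref{sec_dms}), followed by an asynchronous implementation (Section \ref{sec_async}). Upper and lower bounds come next (Section \ref{sec_conv}). We end with an application to consensus optimization (Section \ref{sec_consensus}).

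\section{Problem Formulation}\label{sec_problem}

Let $\mathcal G$ be a connected undirected graph with nodes $1,\dots,n$, where $n\ge2$, and diameter $D$. The set $n_i$ consists of node $i$ and its neighbors, and $m_i:=|n_i|$. Node $i$ owns $\bx_i\in\R^p$. We write $N:=np$ and $\bx=[\bx_1;\dots;\bx_n]\in\R^N$. As in \cite{emr}, the network seeks
\begin{equation}\label{eq_problem}
\bx^*:=\operatorname*{argmin}_{\bx\in\R^N}f(\bx),\quad\text{where }\ \bg_i(\bx)=\bg_i(\bx_{n_i}).
\end{equation}
Here $\bg:=\nabla f$, and $\bx_{n_i}$ collects the blocks indexed by $n_i$. The eigenvalues of $\nabla^2f$ lie in $[\mu,L]$, and $\kappa:=L/\mu$.

In one \emph{round}, node $i$ first exchanges a message with each neighbor. It then evaluates $\bg_i$ at no more than one point of its choice and updates its state. Its estimate of $\bx_i^*$ after round $t$ is $\bx_i(t)$. With $f^*:=f(\bx^*)$ and any positive $\Delta\ge f(\bx(0))-f^*$, the error is
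\begin{equation}
e(t):=\big(f(\bx(t))-f^*\big)/\Delta .
\end{equation}
Our method sends $O(p)$ scalars per message. Node $i$ stores $O(m_ip^2)$ scalars and performs $O(m_ip^2)$ arithmetic operations per round. A counter is one scalar, and arithmetic is exact. For comparison, D-BFGS stores $m_i^2p^2$ matrix entries at node $i$. We assume that the nodes know $n$, $\mu$, and $L$.

\subsection{Accelerated gradient descent and D-BFGS}

Starting from $\bw^0=\by^0=\bx(0)$, Nesterov's method iterates
\begin{equation}\label{eq_agd}
\begin{aligned}
\bw^{j+1}&=\by^j-\bg(\by^j)/L,\\
\by^{j+1}&=\bw^{j+1}+\tfrac{\sk-1}{\sk+1}(\bw^{j+1}-\bw^j).
\end{aligned}
\end{equation}
An iteration takes one round. By \cite[Theorem 2.2.3]{nesterov}, $f(\bw^j)-f^*$ is at most $(1-1/\sk)^j$ times $f(\bx(0))-f^*+\frac\mu2\|\bx(0)-\bx^*\|^2$. Therefore
\begin{equation}\label{eq_agd_rate}
f(\bw^j)-f^*\le2\exp(-j/\sk)\,\big(f(\bx(0))-f^*\big).
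\end{equation}

D-BFGS multiplies the gradient by a sparse matrix with eigenvalues in $[\Gamma,\Gamma+n/\gamma]$, where $\gamma$ and $\Gamma$ are small regularization constants. Set $\vartheta:=\gamma\Gamma/(\gamma\Gamma+n)$. Theorem 2 of \cite{emr} allows stepsizes below $2\vartheta^2/(L\Gamma)$, and the best contraction factor its proof gives is $1-\vartheta^2/\kappa$. Such a step has length at most $2\vartheta\|\bg\|/L$, so the next gradient has norm at least $(1-2\vartheta)\|\bg\|$. When $\gamma\Gamma<n$, this rules out superlinear convergence. A superlinear rate thus calls for a change of algorithm.

\medskip\noindent{\bf Notation remark.} Norms are Euclidean for vectors and spectral for matrices, and $(y)_+:=\max\{y,0\}$. We often use the standard bounds $\mu\|\bx-\bx^*\|\le\|\bg(\bx)\|$ and
\begin{equation}\label{eq_pl}
\|\bg(\bx)\|^2/(2L)\le f(\bx)-f^*\le\|\bg(\bx)\|^2/(2\mu).
\end{equation}

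\section{Decentralized Multisecant Method}\label{sec_dms}

D-MS runs \eqref{eq_agd} in the odd rounds, and we let $\bw(t):=\bw^{\lceil t/2\rceil}$. The even rounds, which we call \emph{steps}, produce quasi-Newton iterates $\bz_k$ with gradient norms $G_k:=\|\bg(\bz_k)\|$. Time is divided into epochs of $T:=24N$ rounds, with epoch $k$ ending at round $(k+1)T$.

In epoch $0$ the nodes build a breadth-first spanning tree by flooding from node $1$. Node $i$ learns its parent, its children, and its depth $h_i\le n-1$. Depths of neighbors in $\mathcal G$ differ by at most one. The nodes set $\bz_0:=\bx(0)$ and $\eta_0:=1$, and obtain $G_0$ by summing up the tree and broadcasting the result. All of this takes at most $3n$ steps.

Epoch $k+1$ computes $\bz_{k+1}$. If $G_k=0$, it uses the direction $\bs_k:=\bzero$. Otherwise let $\delta_k:=G_k/(L\sqrt N)$ and define $\hat\bB_k$ by the $N$ secant conditions
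\begin{equation}\label{eq_secant}
\hat\bB_k(\delta_k\be)=\bg(\bz_k+\delta_k\be)-\bg(\bz_k),
\end{equation}
one for each coordinate vector $\be$. By \eqref{eq_problem}, block row $i$ of $\hat\bB_k$ vanishes outside $n_i$, and node $i$ finds it from $m_ip\le N$ local gradients. In $p$ more steps, neighbors exchange their $p\times p$ blocks column by column and form $\bB_k:=(\hat\bB_k+\hat\bB_k^T)/2$. The solver of Section \ref{sec_solver} then returns a direction $\bs_k$ such that
\begin{equation}\label{eq_direction}
\bB_k\bs_k=-\bg(\bz_k)\quad\text{whenever }\bB_k\succ\bzero .
\end{equation}
The new iterate $\bz_{k+1}$ is the first point of smallest gradient norm in the list
\begin{equation}\label{eq_candidates}
\bz_k,\quad\bz_k+\bs_k,\quad\bz_k+\eta_k\bs_k,\quad\bw((k+1)T).
\end{equation}
We call $k$ a \emph{success} if $\|\bg(\bz_k+\eta_k\bs_k)\|\le(1-\eta_k/2)G_k$, and a \emph{failure} otherwise. After a success $\eta_{k+1}:=\min\{1,2\eta_k\}$, and after a failure $\eta_{k+1}:=\eta_k/2$.

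It remains to say which point is reported. For $t<T$ let $\bx(t):=\bw(t)$. For $t\ge T$ let $k:=\lfloor t/T\rfloor-1$ and
\begin{equation}\label{eq_output}
\bx(t):=\begin{cases}\bz_k&\text{if }\kappa G_k^2\le2G_0^2\exp\big(-\tfrac{t}{2\sk}\big),\\
\bw(t)&\text{otherwise.}\end{cases}
\end{equation}
All nodes know $G_0$ and $G_k$ by then, so they make the same choice. Algorithm \ref{alg_dms} lists the operations with their durations. These add up to $5N+6n+p+1\le12N$ steps and therefore fit in an epoch.

\begin{algorithm}[t]
\caption{D-MS method at node $i$}\label{alg_dms}
{\small\begin{algorithmic}[1]
\REQUIRE $\bx_i(0)$, $n$, $\mu$, $L$
\STATE In every odd round, update block $i$ of \eqref{eq_agd}
\STATE After every round, report $\bx_i(t)$ [cf. \eqref{eq_output}]
\STATE In the steps of epoch $0$, join the tree and obtain $G_0$
\FOR{$k=0,1,\dots$, in the steps of epoch $k+1$,}
\STATE Save block $i$ of $\bw((k+1)T)$
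\STATE Form block row $i$ of $\hat\bB_k$ from \eqref{eq_secant} \hfill [$N$ steps]
\STATE Form block row $i$ of $\bB_k$ \hfill [$p$ steps]
\STATE Compute block $i$ of $\bs_k$ \hfill [$4N+4n$ steps]
\STATE Evaluate $\bg_i$ at the new points in \eqref{eq_candidates} \hfill [$3$ steps]
\STATE Sum and broadcast squared norms \hfill [$2n-2$ steps]
\STATE Set block $i$ of $\bz_{k+1}$, $G_{k+1}$, and $\eta_{k+1}$
\ENDFOR
\end{algorithmic}}
\end{algorithm}

\subsection{Exact quasi-Newton directions with local memory}\label{sec_solver}

Conjugate gradients are slow on a network because each matrix product waits for an inner product. We remove this wait. The network first streams to the root a sequence of moments, none of which requires feedback. The moments determine all conjugate gradient coefficients, but no node has room for them. We therefore let the stream travel around the tree, and each node converts a part of it into coefficients. The coefficients are broadcast as they return to the root and are used on arrival.

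\begin{proposition}\label{prop_solver}
Let $\bB\in\R^{N\times N}$ be symmetric with $\bB_{ij}=\bzero$ for $j\notin n_i$. Suppose node $i$ holds block row $i$ of $\bB$ and block $i$ of $\bb\in\R^N$. In $4N+4n$ steps the nodes can compute their blocks of a vector $\bs$ that satisfies $\bB\bs=\bb$ if $\bB\succ\bzero$. Messages contain $O(p)$ scalars. Node $i$ uses $O(m_ip)$ additional memory and $O(m_ip^2)$ operations per step.
\end{proposition}

\begin{proof}
Set $\bs^0=\bzero$ and $\br^0=\bd^0=\bb$. For $0\le l<N$ let
\begin{equation}\label{eq_cg}
\begin{gathered}
\bs^{l+1}=\bs^l+\alpha_l\bd^l,\qquad\br^{l+1}=\br^l-\alpha_l\bB\bd^l,\\
\bd^{l+1}=\br^{l+1}+\beta_l\bd^l,
\end{gathered}
\end{equation}
so that $\br^l=\bb-\bB\bs^l$. The scalars $a_{l,j}:=\bb^T\bB^j\br^l$ and $q_{l,j}:=\bb^T\bB^{j+1}\bd^l$ obey
\begin{equation}\label{eq_table}
\begin{aligned}
a_{l+1,j}&=a_{l,j}-\alpha_lq_{l,j},\\
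q_{l+1,j}&=a_{l,j+1}-\alpha_lq_{l,j+1}+\beta_lq_{l,j}.
\end{aligned}
\end{equation}
We take $\alpha_l=\beta_l=0$ if $q_{l,l}=0$, and otherwise
\begin{equation}\label{eq_coef}
\alpha_l=\frac{a_{l,l}}{q_{l,l}},\qquad\beta_l=-\frac{a_{l,l+1}-\alpha_lq_{l,l+1}}{q_{l,l}}.
\end{equation}
The output $\bs:=\bs^N$ is thus defined for every $\bB$.

\emph{Correctness.} Let $\bB\succ\bzero$ and $\mathcal K_l:=\operatorname{span}\{\bB^j\bb:0\le j<l\}$. We claim that
\[
\br^l\in\mathcal K_{l+1},\quad\bd^l-\br^l\in\mathcal K_l,\quad\br^l\perp\mathcal K_l,\quad\bB\bd^l\perp\mathcal K_l .
\]
This is clear for $l=0$. Assume it for $l$. If $q_{l,l}=0$, then $\bB\bd^l$ is orthogonal to $\mathcal K_{l+1}$, which contains $\bd^l$. Hence $\bd^l=\bzero$ and $\br^l\in\mathcal K_l\cap\mathcal K_l^\perp$, so $\br^{l+1}=\bd^{l+1}=\bzero$. If $q_{l,l}\ne0$, then \eqref{eq_coef} gives $a_{l+1,l}=q_{l+1,l}=0$. The vector $\br^{l+1}$ is orthogonal to $\mathcal K_l$ by \eqref{eq_cg}, and to $\bB^l\bb$ because $a_{l+1,l}=0$. So $\br^{l+1}\perp\mathcal K_{l+1}$, which implies $\bB\br^{l+1}\perp\mathcal K_l$ and then $\bB\bd^{l+1}\perp\mathcal K_l$. Since $q_{l+1,l}=0$, we get $\bB\bd^{l+1}\perp\mathcal K_{l+1}$. The two inclusions follow from \eqref{eq_cg}, and the claim holds. By the Cayley--Hamilton theorem $\mathcal K_{N+1}=\mathcal K_N$, so $\br^N=\bzero$.

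\emph{Moments.} Let $c_j:=\bb^T\bB^j\bb$ for $0\le j\le2N$. At step $2j+n-h_i$, node $i$ computes $(\bB^j\bb)_i$ and adds $\bb_i^T(\bB^j\bb)_i$ to the $j$th partial sums of its children. In the next step it sends the vector to its neighbors and the sum to its parent. The children's sums were formed one step earlier. Because neighboring depths differ by at most one, the required blocks of $\bB^{j-1}\bb$ were formed one, two, or three steps earlier. It therefore suffices to remember $\bb_{n_i}$ and the data of the last three steps. The root has $c_j$ at step $2j+n$.

\emph{Coefficients.} For $0\le l\le N$ define a list $\mathcal L_l$ with items $j=0,\dots,2N-1-l$. Item $j$ is $(\alpha_j,\beta_j)$, flagged as finished, if $j<l$, and it is $(a_{l,j},q_{l,j})$ if $j\ge l$. The items of $\mathcal L_0$ are $(c_j,c_{j+1})$, and $\mathcal L_N$ consists of the $N$ coefficient pairs.

A \emph{filter} reads $\mathcal L_l$ in order and emits item $j$ of $\mathcal L_{l+1}$ on reading item $j+1$. It copies finished items. From the first two unfinished items it computes \eqref{eq_coef}, which it stores and emits as finished. It produces all later items from \eqref{eq_table}. A filter needs $O(1)$ memory and $O(1)$ operations per item, and it need not know $l$.

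The root emits item $j$ of $\mathcal L_0$ at step $2j+n+2$. The stream follows the depth-first tour of the tree, which uses every tree edge once in each direction. A node routes an item according to the edge on which it arrived. At the first visit to each node, including the root, the stream passes through $p$ filters in series. Items are two steps apart, so each of the $N$ filters adds a delay of two steps. Each of the $2n-2$ edges of the tour adds one. The root thus receives $(\alpha_l,\beta_l)$ at step $2l+2N+3n$.

\emph{Solution.} The root forwards each pair down the tree at once. Node $i$ receives $(\alpha_l,\beta_l)$ at step $2l+2N+3n+h_i$. It computes its blocks in \eqref{eq_cg}, passes the pair to its children, and sends $\bd_i^{l+1}$ to its neighbors. The required blocks of $\bd^l$ are those of $\bb$ if $l=0$, and otherwise they were formed one to three steps earlier. The last update occurs by step $4N+4n-3$. In any step an edge carries at most two $p$-vectors and $O(1)$ scalars in each direction.
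\end{proof}

\begin{remark}\label{rmk_exact}
Recovering coefficients from moments is ill conditioned \cite{gautschi}, and we make no claim about the solver in floating point arithmetic. The linear rate \eqref{eq_linear} below holds whatever vector the solver returns, because \eqref{eq_output} tests the true gradient.
\end{remark}

\section{Asynchronous D-MS}\label{sec_async}

Suppose now that nodes are active at uncoordinated times $\tau=1,2,\dots$. An active node reads its mailbox, evaluates at most one local gradient, and may send a packet to each neighbor. Of the packets delivered from a neighbor, the mailbox keeps only the one sent last. We say that the \emph{asynchronicity is at most $B$} if each node is active at least once in any $B$ consecutive times and each packet is delivered within $B$ time units. The bounded asynchronicity condition of \cite[Assumption 4]{emr} implies this property.

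We use the local synchronizer of \cite{awerbuch}. Node $i$ keeps the number $t_i$ of rounds that it has completed. Its packets contain $t_i$ and its messages for rounds $t_i$ and $t_i+1$. It sends initial packets at its first activation. At any later activation, if it has the messages of all neighbors for round $t_i+1$, it executes that round, increments $t_i$, and sends new packets. The estimate $\tilde\bx(\tau)$ collects the current outputs of the nodes.

\begin{proposition}\label{prop_async}
Let the asynchronicity be at most $B$ and let $\tau\ge B$. Then $\tilde\bx_i(\tau)=\bx_i(t_i)$, where $\bx(\cdot)$ is the synchronous sequence and $t_i\ge r(\tau):=\lfloor(\tau-B)/(2B)\rfloor$.
\end{proposition}

\begin{proof}
Each round is executed with the messages of the synchronous run, so the states agree. A neighbor of $i$ cannot complete round $t_i+2$ before $i$ completes round $t_i+1$. Hence, once the message that $i$ is waiting for has been delivered, it is also contained in any packet that overwrites it. Suppose that by time $(2r+1)B$ all nodes have completed $r$ rounds and sent the corresponding packets, as is true for $r=0$. These packets are delivered by time $(2r+2)B$, and every node completes round $r+1$ by time $(2r+3)B$.
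\end{proof}

\section{Convergence Analysis}\label{sec_conv}

Our first assumption is the strong convexity hypothesis of \cite{emr}. The second is used only for explicit superlinear rates.

\begin{assumption}\label{as_sc}
The function $f$ is twice differentiable, and $\mu\bI\preceq\nabla^2f(\bx)\preceq L\bI$ for all $\bx$, where $\mu>0$.
\end{assumption}

\begin{assumption}\label{as_lip}
For all $\bx$ and $\by$, $\|\nabla^2f(\bx)-\nabla^2f(\by)\|\le M\|\bx-\by\|$.
\end{assumption}

We do not need the positivity of local inner products required in \cite[Assumption 3]{emr}. The method does not use $M$ or $\Delta$. They enter the analysis through
\begin{equation}
Q:=\max\{1,M^2\Delta/\mu^3\},\qquad\nu_k:=MG_k/\mu^2 .
\end{equation}

\subsection{Synchronous convergence}

\begin{theorem}\label{thm_main}
Consider D-MS on any connected graph and from any initial point. If Assumption \ref{as_sc} holds, then
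\begin{equation}\label{eq_linear}
e(t)\le2\exp\big(-t/(2\sk)\big)\quad\text{for all }t\ge0,
\end{equation}
and the convergence is superlinear, i.e., $e(t)^{1/t}\to0$.
\end{theorem}

\begin{proof}See Appendix A.\end{proof}

Theorem \ref{thm_main} replaces the factor $1-\vartheta^2/\kappa$ of D-BFGS by an accelerated factor that does not depend on $n$. It also shows that the error eventually falls below every geometric sequence. To quantify this we bound the effect of one quasi-Newton step.

\begin{lemma}\label{lem_step}
If Assumptions \ref{as_sc} and \ref{as_lip} hold and $\nu_k\le\kappa/2$, then for all $\eta\in(0,1]$,
\begin{equation}\label{eq_step}
\|\bg(\bz_k+\eta\bs_k)\|\le\big(1-\eta+\eta\nu_k/\kappa+\eta^2\nu_k\big)G_k .
\end{equation}
In particular, $G_{k+1}\le2\nu_kG_k$ if $\nu_k\le1/2$.
\end{lemma}

\begin{proof}
Assume $G_k>0$ and let $\bH:=\nabla^2f(\bz_k)$. By \eqref{eq_secant}, each column of $\hat\bB_k-\bH$ has norm at most $M\delta_k/2$. Symmetrization does not increase the spectral norm, so
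\[
\|\bB_k-\bH\|\le\sqrt NM\delta_k/2=\mu\nu_k/(2\kappa)\le\mu/4 .
\]
Thus \eqref{eq_direction} applies and $\|\bs_k\|\le4G_k/(3\mu)$. The vector $\bg(\bz_k+\eta\bs_k)$ is the sum of $(1-\eta)\bg(\bz_k)$, of $\eta(\bH-\bB_k)\bs_k$, and of a remainder of norm at most $M\eta^2\|\bs_k\|^2/2$. The last two terms have norms at most $\frac23\eta\nu_kG_k/\kappa$ and $\frac89\eta^2\nu_kG_k$. This proves \eqref{eq_step}. The last claim follows from \eqref{eq_candidates} with $\eta=1$.
\end{proof}

\begin{theorem}\label{thm_rate}
Consider D-MS under Assumptions \ref{as_sc} and \ref{as_lip}, and recall that $T=24np$. For $t\ge t_1:=2\sk\ln(44\kappa Q)+4T$,
\begin{equation}\label{eq_rate_a}
e(t)\le\frac\kappa Q\exp\Big(-\Big(1+\frac T{2\sk}\Big)2^{(t-t_1)/T}\Big).
\end{equation}
For $t\ge t_2:=(40\nu_0+3)T$,
\begin{equation}\label{eq_rate_b}
e(t)\le\kappa^2\exp\big(-2^{(t-t_2)/T}\big).
\end{equation}
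If $f$ is quadratic, then $\bx(t)=\bx^*$ for all $t\ge2T$.
\end{theorem}

\begin{proof}See Appendix B.\end{proof}

The bound \eqref{eq_rate_a} gives the round count \eqref{eq_intro}. The bound \eqref{eq_rate_b} gives the alternative count $O(np[1+\nu_0+\ln\ln(\kappa/\eps)])$, in which $L$ appears only under a double logarithm.

\subsection{Asynchronous convergence}

Different nodes may be at different rounds, so $\tilde\bx(\tau)$ need not be a synchronous iterate. The next theorem shows that this costs no factor depending on $n$.

\begin{theorem}\label{thm_async}
Consider asynchronous D-MS under Assumption \ref{as_sc} with asynchronicity at most $B$. For $\tau\ge B$, the error $\tilde e(\tau):=(f(\tilde\bx(\tau))-f^*)/\Delta$ satisfies
\begin{align}
\tilde e(\tau)&\le6\kappa^{3/2}\exp\big(-r(\tau)/(2\sk)\big),\label{eq_async_a}\\
\tilde e(\tau)&\le8\kappa^{3/2}\sup\nolimits_{t\ge r(\tau)}\sqrt{e(t)}.\label{eq_async_b}
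\end{align}
In particular, $\tilde e(\tau)^{1/\tau}\to0$.
\end{theorem}

\begin{proof}See Appendix C.\end{proof}

Under Assumption \ref{as_lip}, substituting Theorem \ref{thm_rate} into \eqref{eq_async_b} gives a doubly exponential rate whose exponent doubles every $2BT$ time units.

\subsection{Lower bounds}

We now consider arbitrary deterministic methods that operate in rounds, with \emph{no limit} on message size, memory, or computation. A method may know $\mathcal G$ and all constants, and node $i$ may receive the derivative of $\bg_i$ along with its value. Let $\mathcal F$ be the class of problems \eqref{eq_problem} on $\mathcal G$ that satisfy Assumptions \ref{as_sc} and \ref{as_lip} and $f(\bzero)-f^*\le\Delta$, with $\bx(0)=\bzero$.

\begin{theorem}\label{thm_lower}
Let $\kappa\ge6$ and $M^2\Delta\ge\mu^3$. Fix an integer $1\le d\le D$ and set $\lambda:=8d/\sk+4\ln(13d)$. For every deterministic method there is an $f\in\mathcal F$ such that, for all $t\ge1$ and $\eps\in(0,1)$, the inequality $e(t)\le\eps$ implies
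\begin{equation}\label{eq_lower}
\Big\lceil\frac td\Big\rceil\ge\int_0^{\ln(1/\eps)}\frac{\mathrm dy}{\lambda+(y-\ln Q)_+}.
\end{equation}
\end{theorem}

\begin{proof}See Appendix D.\end{proof}

With $d=D$ we obtain $t\ge D\ln\ln(1/\eps)-O(1)$ as $\eps\to0$. Hence no method valid on all graphs can have a doubling time that is sublinear in $n$. To compare the bounds in both phases, define for $K>0$
\begin{align}
\Psi_K(\eps)&:=\int_0^{\ln(1/\eps)}\frac{\mathrm dy}{1/\sk+(y-\ln Q)_+/K}\label{eq_psi}\\
&=\sk\ln\min\Big\{Q,\frac1\eps\Big\}+K\ln\Big(1+\frac{\sk}K\Big(\ln\frac1{Q\eps}\Big)_{\!+}\Big).\nonumber
\end{align}

\begin{theorem}\label{thm_tight}
Let $\kappa\ge6$, $M^2\Delta\ge\mu^3$, $D\ge\sk\ln\kappa$, and $\eps\le\kappa^{-50}$. There is an absolute constant $C$ for which the following hold.
\begin{enumerate}
\item For all $f\in\mathcal F$, D-MS has $e(t)\le\eps$ when $t\ge C\Psi_{np}(\eps)$.
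\item For every deterministic method there is an $f\in\mathcal F$ with $e(t)>\eps$ when $1\le t<\Psi_D(\eps)/36$.
\end{enumerate}
In the worst case over schedules with asynchronicity at most $B$, both thresholds are multiplied by $B$.
\end{theorem}

\begin{proof}See Appendix E.\end{proof}

Since $\Psi_{np}\le(np/D)\Psi_D$, the two bounds agree up to a constant when $p$ is fixed and $D$ is proportional to $n$. They then give the optimal joint dependence on $n$, $\kappa$, $Q$, $\eps$, and $B$. For $Q\ge1/\eps$ both are of order $\sk\ln(1/\eps)$, for any $p$ and any graph with $D\ge\sk\ln\kappa$. Thus the exponent in \eqref{eq_linear} is optimal under Assumption \ref{as_sc} alone, even on a fixed network, and the superlinear convergence in Theorem \ref{thm_main} cannot be uniform in $f$.

\begin{remark}\label{rmk_trees}
The proofs use the solver only through \eqref{eq_direction} and the epoch length $T$. Suppose the nodes know $D$ and $\bar m:=\max_im_i$. On a tree, block Gaussian elimination from the leaves passes one $p\times p$ Schur complement along each edge, and allows $T=O((D+\bar m)p)$ with our message and memory budgets. On any graph with unrestricted messages and memory, flooding $\bB_k$ and $\bg(\bz_k)$ allows $T=O(D+\bar mp)$. For fixed $p$ and $\bar m$, both variants attain the lower bound $\Psi_D$ of Theorem \ref{thm_tight} up to a constant.
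\end{remark}

\section{Consensus Optimization}\label{sec_consensus}

A standard way to minimize $\sum_if_i$ over a common variable in $\R^p$, also used in \cite{emr}, is to minimize the penalized cost
\begin{equation}
f(\bx)=\sum_{i=1}^nf_i(\bx_i)+\frac1{2\alpha}\bx^T\big((\bI-\bW)\otimes\bI_p\big)\bx .
\end{equation}
Here $\bW$ is a symmetric stochastic matrix supported on $\mathcal G$, and accurate consensus requires a small $\alpha>0$. Suppose each $\nabla^2f_i$ is $M$-Lipschitz with eigenvalues in $[\mu,L_0]$. Then $f$ has the structure \eqref{eq_problem} and satisfies both assumptions with $L=L_0+2/\alpha$. The round bound of D-BFGS therefore grows like $1/\alpha$, and that of \eqref{eq_agd} like $1/\sqrt\alpha$.

If the nodes start from a common point, the penalty does not contribute to $\bg(\bx(0))$, so $\nu_0$ is independent of $\alpha$. By \eqref{eq_rate_b}, D-MS needs
\begin{equation}
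O\Big(np\Big[1+\nu_0+\ln\ln\frac{L_0+2/\alpha}{\mu\eps}\Big]\Big)
\end{equation}
rounds. The penalty parameter now enters only through $\ln\ln(1/\alpha)$.

\section{Conclusions}

We showed that the gradients, messages, and memory used by D-BFGS suffice for global superlinear convergence in communication rounds, with or without a common clock. Unlike D-BFGS, the method uses $\mu$ and passes scalars along a spanning tree, and its superlinear rate relies on exact arithmetic. Its complexity is optimal among deterministic methods for fixed $p$ on large graphs of linear diameter. We have not closed the gap between the doubling times $np$ and $D$ for large blocks or for general graphs of small diameter.

\section*{Appendix A: Proof of Theorem \ref{thm_main}}

Write $\Delta_0:=f(\bx(0))-f^*$ and $E_t:=2\exp(-t/(2\sk))$. By \eqref{eq_agd_rate}, $f(\bw(t))-f^*\le E_t\Delta_0$, which proves \eqref{eq_linear} for $t<T$. Let $t\ge T$ and $k=\lfloor t/T\rfloor-1$. If the test in \eqref{eq_output} holds, then \eqref{eq_pl} gives
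\[
f(\bz_k)-f^*\le\frac{G_k^2}{2\mu}\le E_t\frac{G_0^2}{2L}\le E_t\Delta_0 .
\]
If it does not hold, then
\[
f(\bw(t))-f^*\le E_t\Delta_0\le E_t\frac{G_0^2}{2\mu}<\frac{\kappa G_k^2}{2\mu}.
\]
In both cases we obtain \eqref{eq_linear} and
\begin{equation}\label{eq_transfer}
e(t)\le\kappa G_k^2/(2\mu\Delta),\qquad k=\lfloor t/T\rfloor-1 .
\end{equation}
By \eqref{eq_candidates}, the sequence $G_k$ is nonincreasing and
\begin{equation}\label{eq_anchor}
G_k^2\le\|\bg(\bw(kT))\|^2\le4L\Delta_0\exp\big(-kT/(2\sk)\big).
\end{equation}

If some $G_k$ is zero, then $e(t)$ is eventually zero. Otherwise, by \eqref{eq_transfer}, it suffices to show $G_{k+1}/G_k\to0$. Let $\bH:=\nabla^2f(\bx^*)$ and $R(\bx):=\bg(\bx)-\bH(\bx-\bx^*)$. Let $\omega_k$ be the supremum of $\|R\|$ on the ball of radius $3G_k/\mu$ about $\bx^*$. Since $\bg$ is differentiable at $\bx^*$ and $G_k\to0$, we have $\omega_k=o(G_k)$.

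All points in \eqref{eq_secant} lie in this ball, so each column of $\hat\bB_k-\bH$ has norm at most $2\omega_k/\delta_k$. Consequently
\[
\|\bB_k-\bH\|\le2NL\omega_k/G_k\to0 .
\]
For large $k$ we thus have $\bB_k\succeq(\mu/2)\bI$ and $\|\bs_k\|\le2G_k/\mu$, and $\bz_k+\bs_k$ lies in the ball as well. By \eqref{eq_direction},
\[
\bg(\bz_k+\bs_k)=(\bH-\bB_k)\bs_k+R(\bz_k+\bs_k)-R(\bz_k).
\]
The right side has norm $o(G_k)$, and so $G_{k+1}=o(G_k)$.

\section*{Appendix B: Proof of Theorem \ref{thm_rate}}

By Lemma \ref{lem_step}, if $\nu_k\le1/2$ then
\begin{equation}\label{eq_square}
2\nu_{k+j}\le(2\nu_k)^{2^j}\quad\text{for all }j\ge0 .
\end{equation}

To prove \eqref{eq_rate_a}, enlarge $M$ if necessary so that $Q=M^2\Delta/\mu^3$. Then \eqref{eq_anchor} gives $(2\nu_k)^2\le16\kappa Q\exp(-kT/(2\sk))$. Let $k_1:=\lceil t_1/T\rceil-3$. We have $k_1T\ge2\sk\ln(44\kappa Q)+T$ and $16/44<\exp(-1)$, so
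\[
(2\nu_{k_1})^2\le\exp\big(-1-T/(2\sk)\big).
\]
For $k=\lfloor t/T\rfloor-1$ we have $k-k_1\ge(t-t_1)/T\ge0$, and \eqref{eq_transfer} reads $e(t)\le\kappa(2\nu_k)^2/(8Q)$. Now \eqref{eq_square} yields \eqref{eq_rate_a}.

For \eqref{eq_rate_b} we return to the original $M$ and show that $\nu_{k_2}\le1/4$ for some $k_2\le40\nu_0$. We may assume $\nu_0>1/4$.

Suppose first that $\nu_0>\kappa/4$. By \eqref{eq_anchor} and \eqref{eq_pl}, $\nu_k^2\le2\kappa\nu_0^2\exp(-kT/(2\sk))$. This is at most $1/16$ once $kT\ge2\sk\ln(32\kappa\nu_0^2)$. With $y:=2\sqrt{\nu_0}>\sk$, that threshold is at most $2y\ln(2y^6)\le12y^2=48\nu_0$. Since $T\ge2$, we can take $k_2=\lceil24\nu_0\rceil\le28\nu_0$.

Suppose next that $\nu_0\le\kappa/4$. By \eqref{eq_step}, a failure at $k$ implies $\eta_k\nu_k>1/4$. Hence $\eta_k\ge1/(8\nu_0)$ for all $k$. Define $\bar\nu_0:=\nu_0$, with $\bar\nu_{k+1}:=(1-\eta_k/2)\bar\nu_k$ after a success and $\bar\nu_{k+1}:=\bar\nu_k$ after a failure. Then $\nu_k\le\bar\nu_k$.

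We claim that $\eta_k\bar\nu_k\ge1/8$ as long as $\bar\nu_k>1/4$. This is clear if $\eta_k=1$ or if $k-1$ was a failure. In the remaining case $\eta_k=2\eta_{k-1}$, so $\eta_k\bar\nu_k\ge\eta_{k-1}\bar\nu_{k-1}$, and the claim follows by induction. While $\bar\nu_k>1/4$, each success therefore lowers $\bar\nu_k$ by at least $1/16$, and there are at most $16\nu_0$ of them. The lower bound on $\eta_k$ shows that failures outnumber successes by at most $\log_2(8\nu_0)\le8\nu_0$. Thus $k_2\le40\nu_0$.

Lemma \ref{lem_step} and \eqref{eq_square} now give
\[
G_{k_2+j+1}^2\le4^{-2^j}G_0^2\le2L\Delta\exp(-2^j).
\]
Using this in \eqref{eq_transfer} with $j=\lfloor t/T\rfloor-2-k_2\ge(t-t_2)/T$ proves \eqref{eq_rate_b}. Finally, for quadratic $f$ we can take $M=0$. Lemma \ref{lem_step} then gives $G_1=0$, and \eqref{eq_transfer} gives $e(t)=0$ for $t\ge2T$.

\section*{Appendix C: Proof of Theorem \ref{thm_async}}

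Let $r=r(\tau)$. By Proposition \ref{prop_async},
\[
\|\tilde\bx(\tau)-\bx^*\|^2=\sum_i\|\bx_i(t_i)-\bx_i^*\|^2\le\sum_{t\ge r}\|\bx(t)-\bx^*\|^2 .
\]
Smoothness and strong convexity turn this into $\tilde e(\tau)\le\kappa\sum_{t\ge r}e(t)$. Summing \eqref{eq_linear} with the help of $1/(1-\exp(-y))\le1+1/y$ proves \eqref{eq_async_a}. In the same way, $\sum_{t\ge0}\sqrt{e(t)}\le\sqrt2(1+4\sk)\le8\sk$. Bounding one factor of $e(t)=\sqrt{e(t)}\sqrt{e(t)}$ by its supremum proves \eqref{eq_async_b}. The last claim follows from \eqref{eq_async_b} and Theorem \ref{thm_main}.

\section*{Appendix D: Proof of Theorem \ref{thm_lower}}

We use a resisting oracle in the sense of \cite{ny}. Two nodes at distance $d$ each hold a sequence of perturbations at nested scales. To locate its next perturbation, each node needs to know the current perturbation of the other.

\emph{Coupling.} Choose nodes $v_0,v_d$ at distance $d$ and a shortest path $v_0,\dots,v_d$. Let $\be_j\in\R^N$ select the first coordinate of block $v_j$. Define
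\[
\bA:=2\mu\bI+\frac{L-3\mu}4\sum_{j=1}^d(\be_j-\be_{j-1})(\be_j-\be_{j-1})^T,
\]
so that $2\mu\bI\preceq\bA\preceq(L-\mu)\bI$. Let $u_j:=\be_j^T\bA^{-1}\be_d$. Rows $0,\dots,d-1$ of the system defining the $u_j$ show that $u_j$ is proportional to $\cosh((j+\frac12)\theta)$, where $\theta>0$ and $\cosh\theta=1+4/(\kappa-3)$. The sum of all rows gives $\sum_ju_j=1/(2\mu)$. Moreover $\theta^2\le8/(\kappa-3)\le16/\kappa$ and $0<u_j\le\exp(j\theta)u_0$. Therefore
\begin{equation}\label{eq_green}
u_0\ge\frac{\exp(-4d/\sk)}{2\mu(d+1)},\qquad u_0+u_d\le\frac1{2\mu}.
\end{equation}
By symmetry, $\be_0^T\bA^{-1}\be_0=u_d$ and $\be_d^T\bA^{-1}\be_0=u_0$.

\emph{A family of costs.} Let $\psi$ be the even function that equals $1$ on $[0,\frac12]$, $1-8(y-\frac12)^2$ on $[\frac12,\frac34]$, $8(1-y)^2$ on $[\frac34,1]$, and $0$ beyond. Its derivative is bounded by $4$ and is $16$-Lipschitz. Set $\rho_0:=2\sqrt{\Delta/\mu}$ and
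\begin{equation}\label{eq_scales}
\sigma_k:=\min\Big\{\frac{\mu\rho_k}4,\frac{M\rho_k^2}{16}\Big\},\qquad\rho_{k+1}:=\frac{u_0\sigma_k}{5d}\le\frac{\rho_k}{40}.
\end{equation}
Given amplitudes $|\xi_{a,k}|\le\sigma_k$ for $a\in\{0,d\}$ and $k\ge0$, put $\bc_0:=\bzero$ and
\begin{equation}\label{eq_centers}
\bc_{k+1}:=\bc_k-\bA^{-1}(\xi_{0,k}\be_0+\xi_{d,k}\be_d).
\end{equation}
Let $I_{a,k}$ be the closed interval with center $\be_a^T\bc_k$ and radius $\rho_k$. By \eqref{eq_green}, consecutive centers differ by at most $\rho_k/8$. So $I_{a,k+1}$ lies in the middle half of $I_{a,k}$. Define
\[
f(\bx):=\tfrac12\bx^T\bA\bx+\phi_0(\be_0^T\bx)+\phi_d(\be_d^T\bx),
\]
where $\phi_a(0)=0$ and
\begin{equation}\label{eq_phi}
\phi_a'(y):=\sum_{k\ge0}\xi_{a,k}\,\psi\Big(\frac{y-\be_a^T\bc_k}{\rho_k}\Big).
\end{equation}

This function has the structure \eqref{eq_problem}, and $\phi_a$ affects only the gradient block of node $v_a$. The derivative of the $k$th term in \eqref{eq_phi} is $M$-Lipschitz and bounded by $\min\{\mu,M\rho_k/4\}$. It vanishes outside $I_{a,k}$ and on the middle half of $I_{a,k}$. These derivatives thus have disjoint supports, and their series converges uniformly. It follows that $|\phi_a''|\le\mu$ and that $\phi_a''$ is $M$-Lipschitz, so Assumptions \ref{as_sc} and \ref{as_lip} hold. Also $|\phi_a'|\le\sum_k\sigma_k\le\mu\rho_0/2$, and \eqref{eq_pl} gives $f(\bzero)-f^*\le\mu\rho_0^2/4=\Delta$. Hence $f\in\mathcal F$.

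Let $\bc:=\lim_k\bc_k$. The number $\be_a^T\bc$ is in the middle half of every $I_{a,k}$, so $\phi_a'(\be_a^T\bc)=\sum_k\xi_{a,k}$. By \eqref{eq_centers}, $\bg(\bc)=\bzero$, and therefore $\bx^*=\bc$.

\emph{Choice of amplitudes.} In each round, mark the $\be_a$ coordinate of the query of node $v_a$ and that of its output. We choose the amplitudes level by level so that the following holds for every $k$. Once the levels below $k$ are fixed, the first $kd$ rounds do not depend on the remaining levels, and no mark of $v_a$ from these rounds lies in $I_{a,k}$. For $k=0$ there is nothing to prove.

Assume the statement for $k$, and temporarily set all levels above $k$ to zero. Draw $\xi_{0,k}$ and $\xi_{d,k}$ independently and uniformly from $5d$ equally spaced points of $[-\sigma_k,\sigma_k]$ that include the endpoints. The value $\xi_{d,k}$ can first affect $v_d$ after the exchange of round $kd+1$. It can first affect a node at distance $j$ from $v_d$ in round $kd+1+j$. The at most $2d$ marks of $v_0$ in rounds $kd+1,\dots,(k+1)d$ thus depend on $\xi_{0,k}$ only.

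Fix $\xi_{0,k}$. By \eqref{eq_centers}, the $5d$ possible centers of $I_{0,k+1}$ are spaced by $2u_0\sigma_k/(5d-1)>2\rho_{k+1}$, so the possible intervals are disjoint. The probability that $I_{0,k+1}$ contains a new mark of $v_0$ is at most $2/5$. The same bound holds for $v_d$, so some pair of amplitudes avoids both events. Fix such a pair. Older marks are outside $I_{a,k}\supset I_{a,k+1}$. The levels above $k$ change $\phi_a'$ only within the closed interval $I_{a,k+1}$, so they change no gradient or derivative returned in the first $(k+1)d$ rounds. This proves the statement for $k+1$.

\emph{Error.} Let $k=\lceil t/d\rceil$ and $\ell_k:=2\ln(\rho_0/\rho_k)$. For both values of $a$, the number $\be_a^T\bx(t)$ is outside $I_{a,k}$, while $\be_a^T\bx^*$ is in its middle half. Strong convexity gives
\begin{equation}\label{eq_error_lower}
e(t)\ge\mu\rho_k^2/(4\Delta)=\exp(-\ell_k).
\end{equation}
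Since $M\rho_0/\mu=2\sqrt Q$, \eqref{eq_green} and \eqref{eq_scales} imply for all $j$ that
\[
\frac{\rho_{j+1}}{\rho_j}\ge\frac{\exp(-4d/\sk)}{160d^2}\min\Big\{1,\sqrt{Q\exp(-\ell_j)}\Big\}.
\]
Thus $0\le\ell_{j+1}-\ell_j\le\lambda+(\ell_j-\ln Q)_+$. The integrand in \eqref{eq_lower} is nonincreasing, so its integral over $[\ell_j,\ell_{j+1}]$ is at most one, and its integral over $[0,\ell_k]$ is at most $k$. If $e(t)\le\eps$, then $\ell_k\ge\ln(1/\eps)$ by \eqref{eq_error_lower}, and \eqref{eq_lower} follows.

\section*{Appendix E: Proof of Theorem \ref{thm_tight}}

Write $\ell:=\ln(1/\eps)\ge50\ln\kappa$ and $\ell':=(\ell-\ln Q)_+$.

\emph{Upper bound.} If $\sk\ell'\le N$, the integrand in \eqref{eq_psi} with $K=N$ is at least $\sk/2$. Then $\Psi_N(\eps)\ge\sk\ell/2$, and \eqref{eq_linear} suffices. Otherwise $\sk\ln\kappa\le N<\sk\ell'$, and $\Psi_N(\eps)\ge\sk\ln Q+N\ln2$. This shows $t_1=O(\Psi_N(\eps))$. By \eqref{eq_rate_a}, $e(t)\le\eps$ as soon as
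\[
t\ge t_1+T\log_2\big(1+2\sk(\ell'+\ln\kappa)/T\big).
\]
The last term is at most $24N\log_2(1+\sk\ell'/N)$, which is also $O(\Psi_N(\eps))$.

\emph{Lower bound.} Take $d:=\min\{D,\lfloor\sk\ell/36\rfloor\}$. Because $\sk\ln\kappa>4$ and $\ell\ge50\ln\kappa$, we have $y:=d/\sk\ge\ln\kappa\ge\ln6$. Then
\[
\ln(13d)=\ln13+\ln y+\tfrac12\ln\kappa\le\tfrac32y+\tfrac12y+\tfrac12y,
\]
so $\lambda\le18d/\sk\le\ell/2$. Let $f$ be given by Theorem \ref{thm_lower} and suppose $e(t)\le\eps$. The integral in \eqref{eq_lower} is at least $\ln(1+\ell/\lambda)>1$, and it is also at least $\Psi_d(\eps)/(18d)$. The first bound gives $t\ge d+1$. The second then gives $t\ge\frac d2\lceil t/d\rceil\ge\Psi_d(\eps)/36$. This is the claim if $d=D$. If $d<D$, then $t\ge d+1>\sk\ell/36\ge\Psi_D(\eps)/36$.

\emph{Asynchronous case.} Since $8\kappa^{3/2}\eps^{3/2}\le\eps$, \eqref{eq_async_b} shows that $\tilde e(\tau)\le\eps$ once $r(\tau)\ge C\Psi_N(\eps^3)$. The integrand in \eqref{eq_psi} is nonincreasing, so $\Psi_N(\eps^3)\le3\Psi_N(\eps)$. This gives the upper bound after enlarging $C$. For the lower bound, activate all nodes exactly at the multiples of $B$ and deliver each packet at the next activation. Any asynchronous method then becomes a synchronous one that has completed $\lfloor\tau/B\rfloor$ rounds at time $\tau$, and the synchronous lower bound applies.

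\begin{thebibliography}{99}
\bibitem{emr} M. Eisen, A. Mokhtari, and A. Ribeiro, ``Decentralized quasi-Newton methods,'' arXiv:1605.00933, 2016.
\bibitem{pdqn} M. Eisen, A. Mokhtari, and A. Ribeiro, ``A primal-dual quasi-Newton method for exact consensus optimization,'' \emph{IEEE Trans. Signal Process.}, vol. 67, 2019.
\bibitem{vrqn} J. Zhang, H. Liu, A. M.-C. So, and Q. Ling, ``Variance-reduced stochastic quasi-Newton methods for decentralized learning,'' \emph{IEEE Trans. Signal Process.}, vol. 71, 2023.
\bibitem{dms} K. Ding, M. Maros, and G. Scutari, ``A new decomposition paradigm for graph-structured nonlinear programs via message passing,'' arXiv:2512.24676.
\bibitem{nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{dave} S. Soori, K. Mishchenko, A. Mokhtari, M. M. Dehnavi, and M. G\"urb\"uzbalaban, ``DAve-QN: A distributed averaged quasi-Newton method with local superlinear convergence rate,'' arXiv:1906.00506.
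\bibitem{lzsl} H. Liu, J. Zhang, A. M.-C. So, and Q. Ling, ``A communication-efficient decentralized Newton's method with provably faster convergence,'' arXiv:2210.00184.
\bibitem{dan} J. Zhang, K. You, and T. Ba\c{s}ar, ``Distributed adaptive Newton methods with global superlinear convergence,'' arXiv:2002.07378.
\bibitem{dcg} A. Engelmann and T. Faulwasser, ``Essentially decentralized conjugate gradients,'' arXiv:2102.12311.
\bibitem{sstep} A. T. Chronopoulos and C. W. Gear, ``$s$-step iterative methods for symmetric linear systems,'' \emph{J. Comput. Appl. Math.}, vol. 25, 1989.
\bibitem{pipe} J. Cornelis, S. Cools, and W. Vanroose, ``The communication-hiding conjugate gradient method with deep pipelines,'' arXiv:1801.04728.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{Proc. ICML}, 2017.
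\bibitem{ass} Y. Arjevani, O. Shamir, and R. Shiff, ``Oracle complexity of second-order methods for smooth convex optimization,'' \emph{Math. Program.}, vol. 178, 2019.
\bibitem{cpr} A. R. Curtis, M. J. D. Powell, and J. K. Reid, ``On the estimation of sparse Jacobian matrices,'' \emph{J. Inst. Math. Appl.}, vol. 13, 1974.
\bibitem{pt} B. Polyak and A. Tremba, ``New versions of Newton method: step-size choice, convergence domain and under-determined equations,'' \emph{Optim. Methods Softw.}, vol. 35, 2020.
\bibitem{gautschi} W. Gautschi, \emph{Orthogonal Polynomials: Computation and Approximation}. Oxford Univ. Press, 2004.
\bibitem{wiedemann} D. Wiedemann, ``Solving sparse linear equations over finite fields,'' \emph{IEEE Trans. Inf. Theory}, vol. 32, 1986.
\bibitem{kunghu} S.-Y. Kung and Y. H. Hu, ``A highly concurrent algorithm and pipelined architecture for solving Toeplitz systems,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol. 31, 1983.
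\bibitem{awerbuch} B. Awerbuch, ``Complexity of network synchronization,'' \emph{J. ACM}, vol. 32, 1985.
\bibitem{kmt} J. Kumada, N. Marumo, and A. Takeda, ``Optimal curvature pairs for BFGS: Global superlinear and doubly exponential convergence,'' arXiv:2612.45875.
\bibitem{ny} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\end{thebibliography}

\end{document}
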